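# The structure of families with a unique computable numbering

Claude

*Autonomous unpublished manuscript*

*Keywords:* Computably enumerable sets; Computable numberings; Rogers semilattices; Inductive inference

**Abstract.** A problem of Ershov asks which families of computably enumerable (c.e.) sets have exactly one computable numbering up to equivalence. We determine the structural content of this property. Call two families isomorphic if a bijection between them preserves the properties defined by finite positive data. Call a family disjunctive if every consistent finite amount of positive and negative data is implied, within the family, by a consistent finite amount of positive data. We show that every family with a unique computable numbering is disjunctive. Conversely, every decidably presented disjunctive family is isomorphic to a family with a unique computable numbering. Relative to a suitable oracle, the converse holds for all countable disjunctive families. As applications, we characterize the decidable partial orders which are inclusion orders of families with a unique computable numbering. We also obtain such a family homeomorphic to the rationals, and another which no learner, computable or not, can learn from text.

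## 1. Introduction

A computable family of c.e. sets has either one or infinitely many computable numberings up to equivalence (Khutoretskii [8]). We call the families of the first kind *uniquely numbered*. The problem of describing them goes back to Ershov; see [3,4].

The classical conditions concern the way in which finite sets separate the members of a family. A finite family is uniquely numbered just when it is an antichain, and every effectively discrete family is uniquely numbered [3,4]. For families of total functions, criteria were found by Goncharov [5,6] and, in terms of co-learning, by Kummer [9]. For c.e. sets, Goncharov and Badaev [6] showed that discreteness is not necessary: an infinite uniquely numbered family may have a least member.

Ambos-Spies, Badaev and Goncharov [1] approached the problem through inductive inference. Refuting a conjecture of Stephan, they built a uniquely numbered family which is not TxtEx-learnable. That family is discrete, so it defeats only computable learners. They asked whether some learning scenario characterizes the uniquely numbered families, and whether these families are at least TxtBC-learnable.

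Behind both lines of work lies one question: what does uniqueness of the numbering say about the relation between a family and finite data? We answer it with the following equivalence, whose terms are defined in Section 2.

*For every decidably presented family $\mathcal B$, the following are equivalent.*

(i) *$\mathcal B$ is isomorphic to a uniquely numbered family.*

(ii) *$\mathcal B$ is disjunctive.*

Condition (ii) is Wallman's disjunction property [12] for the lattice of finite positive conditions on $\mathcal B$. The implication (i) ⇒ (ii) needs no decidability assumption (Theorem 3.1). The converse (Theorem 4.1) is our main result. By relativization, the equivalence extends to all countable families once an oracle is allowed (Corollary 4.1). In this sense disjunctivity is the strongest structural consequence of uniqueness. In the other direction, among decidably presented families, only the isomorphism types of finite antichains guarantee uniqueness (Theorem 5.1).

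The example of [6] with a least member is one instance of a general phenomenon. A decidable partial order is the inclusion order of a uniquely numbered family if and only if it satisfies a simple condition on its finite subsets (Theorem 6.1). A uniquely numbered family may have no maximal member, may be homeomorphic to $\mathbb Q$, and may violate Angluin's tell-tale condition at every member (Theorem 7.1). The last fact answers the second question of [1] in a strong form.

The proof of Theorem 3.1 extends the classical argument for finite families with a proper inclusion. The proof of Theorem 4.1 marks sets by temporarily private elements and waits for other numberings to follow them. This device is well known; see [1,6,11]. The new task is to carry it out inside a prescribed family, without adding or losing a member, whichever strategies end up waiting forever.

Section 2 fixes the terminology. Sections 3–5 contain the structure theorems, Sections 6 and 7 the applications, and Section 8 two open problems.

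## 2. Preliminaries

A *family* is a nonempty countable collection of subsets of $\mathbb N$. A numbering $\alpha$ of a family is *computable* if the sets $\alpha(n)$ are uniformly c.e. We write $\beta\le\gamma$ if $\beta=\gamma\circ g$ for some computable $g$. A family is *uniquely numbered* if it has a computable numbering and $\beta\le\gamma$ for all its computable numberings $\beta,\gamma$. *Uniquely $Z$-numbered* families are defined by relativizing both numberings and reductions to $Z$. For computability theory and learning theory we refer to [10] and [7].

Let $\mathcal B$ be a family. Its *basic sets* are the sets $[D]=\{X\in\mathcal B: D\subseteq X\}$ with $D$ finite. They form a base of a topology on $\mathcal B$, and their finite unions form a lattice $L(\mathcal B)$. A member $X$ is *isolated* if $\{X\}$ is basic. A *cell* is a nonempty set of the form
$$\{X\in\mathcal B: D\subseteq X\ \&\ E\cap X=\emptyset\}\qquad(D,E\text{ finite}).$$

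**Definition 2.1.** An *isomorphism* of families is a bijection $h:\mathcal B\to\mathcal A$ which carries $L(\mathcal B)$ onto $L(\mathcal A)$.

An isomorphism need not be computable. It is a homeomorphism, it preserves inclusion in both directions, and it restricts to an isomorphism on every subfamily.

**Definition 2.2.** A family is *disjunctive* if every cell contains a nonempty basic set.

**Definition 2.3.** A family is *decidably presented* if it has a finite or infinite listing $X_0,X_1,\dots$ without repetitions such that one can effectively

- decide whether $a\in X_j$;
- decide whether $[D]=\emptyset$;
- decide whether $X_j$ is isolated and, if so, find $D$ with $[D]=\{X_j\}$.

Every family is decidably presented relative to all sufficiently strong oracles. An *indexed family* is one with a uniformly computable listing. Such a listing can always be chosen without repetitions.

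**Lemma 2.1.**

(a) *Disjunctivity is invariant under isomorphism.*

(b) *In a disjunctive family, every cell containing a nonisolated member is infinite.*

(c) *A finite family is disjunctive if and only if it is an antichain. A finite antichain of c.e. sets is uniquely numbered.*

**Proof.** Every cell has the form $U\setminus V$ with $U,V\in L(\mathcal B)$, and every such difference is a finite union of cells. So $\mathcal B$ is disjunctive just when every nonempty difference $U\setminus V$ contains a nonempty member of $L(\mathcal B)$. This proves (a).

If $X$ lies in a finite cell, then $\{X\}$ is a cell, hence basic. This proves (b), and shows that a finite disjunctive family is an antichain. In a finite antichain every member is isolated. So the family is disjunctive, and a member can be recognized from any enumeration of it. □

## 3. Uniquely numbered families are disjunctive

**Theorem 3.1.** *Every uniquely numbered family is disjunctive.*

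**Proof.** Let $\alpha$ be a computable numbering of $\mathcal A$. Suppose that the cell $C$ given by $D$ and $E$ contains no nonempty basic set. Then every finite $G\supseteq D$ with $[G]\ne\emptyset$ is contained in a member which meets $E$, and an $\alpha$-index of such a member can be found by search. So, while enumerating a member which contains $D$, we can at any time *divert* the enumeration to a member outside $C$.

Let $S$ be Post's simple set. It has at most $e$ elements in $[0,2e]$, so its complement meets each of the intervals $I_n=[2^n-1,\,2^{n+1}-2]$. For $k\in I_n$, let $\beta(k)$ follow $\alpha(n)$, and divert it if we ever see that $k\in S$ and $D\subseteq\alpha(n)$. Then $\beta$ is a computable numbering of $\mathcal A$. The set $M=\{k:\beta(k)\in C\}$ is disjoint from $S$, so it has no infinite c.e. subset.

Fix $X\in C$, and let $K$ be the halting problem. Let $\gamma(2n)=\alpha(n)$. Let $\gamma(2n+1)$ follow $X$, and divert it if $n$ enters $K$. Then $\gamma$ is a computable numbering of $\mathcal A$, and $n\notin K$ if and only if $\gamma(2n+1)\in C$. If $\gamma\le\beta$, then $\overline K\le_m M$, so $M$ is productive and has an infinite c.e. subset. Hence $\gamma\not\le\beta$. □

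## 4. Isomorphic copies with only equivalent numberings

**Theorem 4.1.** *Every decidably presented disjunctive family is isomorphic to a uniquely numbered family.*

**Proof.** By Lemma 2.1 we may assume that the given family $\mathcal B=\{X_0,X_1,\dots\}$ is infinite. We call its members *points*. Let $O_0,O_1,\dots$ effectively list the basic sets, each infinitely often. Let $(\beta_e,\gamma_e)$ effectively list all pairs of uniformly c.e. sequences, with the usual finite approximations.

*Requirements.* We enumerate sets $\alpha(n)$ so that $\mathcal A=\{\alpha(n):n\in\mathbb N\}$ meets the following requirements.

$\mathcal I$: $\mathcal A$ is isomorphic to $\mathcal B$.

$\mathcal R_e$: If $\beta_e$ and $\gamma_e$ are numberings of $\mathcal A$, then $\beta_e\le\gamma_e$.

*Strategies.* In the end, each number will either belong to all the sets $\alpha(n)$ or stand for a member of $L(\mathcal B)$. The strategy for $\mathcal R_e$ marks sets $\alpha(n)$ by private numbers, called tags. Any set $\beta_e(m)$ or $\gamma_e(m)$ which picks up a tag is forced to follow the marked set from then on.

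The strategy may wait forever for $\beta_e$ and $\gamma_e$ to react. So the tags must have a meaning in $\mathcal B$ during the wait. Disjunctivity provides pairwise disjoint basic sets into which the marked indices can be moved for this purpose.

Indices which stronger strategies have fixed at nonisolated points cannot be marked. If $\beta_e(m)$ seems to be one of these finitely many sets, the strategy creates a marked copy which follows $\beta_e(m)$.

*Charts.* Arguments of $\alpha$ are called *indices*, and elements of the sets $\alpha(n)$ are called *labels*. An index $n$ *carries* a label $\ell$ if $\ell$ has been enumerated into $\alpha(n)$. A *new* index or label is the least unused one.

To *publish* a label is to enumerate it into all the sets $\alpha(n)$. To *attach* $z$ to $n$ is to replace $\alpha(z)$ and $\alpha(n)$ by their union and keep them equal ever after. An index is *active* from its first use until it is attached to another index. Following the attachments leads from any used index to an active one, its *representative*.

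A *chart* $(F,\Lambda,p,U)$ consists of a finite set $F$ of active indices, a finite set $\Lambda$ of unpublished labels, an injection $p:F\to\mathcal B$, and a map $U:\Lambda\to L(\mathcal B)$, such that
$$n\text{ carries }\ell\iff p(n)\in U(\ell)\qquad(n\in F,\ \ell\in\Lambda).$$
One chart *extends* another if its maps $p$ and $U$ extend those of the other. The *trace* of a point $y$ is $\{\ell\in\Lambda:y\in U(\ell)\}$.

Suppose that $z\notin F$ and that every label of $\Lambda$ carried by $z$ lies in the trace of $y$. To *place $z$ at $y$*, give $z$ all labels in this trace. Then attach $z$ to $n$ if $y=p(n)$ for some $n\in F$. Otherwise add $z$ to $F$ with $p(z)=y$.

*The tree.* Nodes are binary strings, and $\tau$ is *left of* $\sigma$ if $\rho0\subseteq\tau$ and $\rho1\subseteq\sigma$ for some $\rho$. A node $\sigma$ works for $\mathcal R_{|\sigma|}$. When $\sigma$ is understood, we write $\beta,\gamma$ for $\beta_{|\sigma|},\gamma_{|\sigma|}$.

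At any time a finite subtree of nodes is *live*. A deleted node may be created again, and then starts afresh. Each live node $\sigma$ has a chart $B_\sigma=(F_\sigma,\Lambda_\sigma,p_\sigma,U_\sigma)$. The chart of the rightmost live leaf is the *current chart*. Initially only the root is live, with the empty chart.

The set of *homes* of $\sigma$ is
$$H_\sigma=\{f\in F_\sigma: p_\sigma(f)\text{ is not isolated}\}.$$
The node $\sigma$ also keeps finitely many active indices, called its *copies*. Each copy has a home in $H_\sigma$ and may have a *leader* $m\in\mathbb N$.

We now describe four procedures. Stage $s$ of the construction consists of running Visit at the root.

**Setup($\sigma$).** Let $(F,\Lambda,p,U)$ be the current chart. Let $R$ consist of the copies of $\sigma$ and the members of $F\setminus H_\sigma$.

1. Give each copy $c$ the labels of $\Lambda$ carried by its home $f$. Choose a point $p(c)$ with the same trace as $p(f)$, keeping $p$ injective. This is possible by Lemma 2.1(b). The values $p(c)$ are used only within this procedure.

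2. Choose $k$ so large that the points $p(i)$, $i\in R\cup H_\sigma$, differ below $k$, and every $U(\ell)$ is a union of sets $[D]$ with $D\subseteq[0,k)$. For $n\in R$, choose a nonempty basic set $V_n$ all of whose points agree with $p(n)$ below $k$. If $n\in R\cap F_\sigma$, take $V_n=\{p(n)\}$. For $f\in H_\sigma$, put
$$V_f=\bigcap\{U(\ell):\ell\in\Lambda\text{ and }f\text{ carries }\ell\}.$$

3. Give each $n\in R$ its own new label, called a *tag* of $\sigma$. Let $\Lambda^+$ consist of $\Lambda$ and all unpublished tags of $\sigma$.

4. Put $p^+(i)=p(i)$ for $i\in F_\sigma$, and choose $p^+(n)\in V_n$ for $n\in R\setminus F_\sigma$. Put $U^+(\ell)=U(\ell)$ for $\ell\in\Lambda_\sigma$, and
$$U^+(\ell)=\bigcup\{V_i: i\in R\cup H_\sigma\text{ carries }\ell\}\qquad(\ell\in\Lambda^+\setminus\Lambda_\sigma).$$
Store the *waiting chart* $W_\sigma=(R\cup H_\sigma,\Lambda^+,p^+,U^+)$, and create $\sigma1$ with this chart.

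The sets $V_n$ in step 2 exist by disjunctivity, and they can be found effectively. Search for $D\supseteq p(n)\cap[0,k)$ such that $[D]\neq\emptyset$ and $[D\cup\{a\}]=\emptyset$ for all $a<k$ outside $p(n)$.

Below, $R$, $V_i$ and $\Lambda^+$ refer to the last Setup($\sigma$). For $i\in R\cup H_\sigma$, let $A_i$ be the set of labels of $\Lambda^+$ carried by $i$.

**Test($\sigma$).** Let $s$ be the present stage and $t$ the stage of the last Setup($\sigma$). The test *succeeds* if both of the following hold.

(T1) For every $m\le t$, each of $\beta_s(m)\cap\Lambda^+$ and $\gamma_s(m)\cap\Lambda^+$ is the trace in $W_\sigma$ of one of $X_0,\dots,X_s$.

(T2) For every $n\in R$ there is $k\le s$ with $\gamma_s(k)\cap\Lambda^+=A_n$.

At a successful test, for $m\le s$ and $n\in R$, we say that $\beta(m)$ is *caught by* $n$ if $\beta_s(m)\cap\Lambda^+=A_n$, and likewise for $\gamma(m)$.

**Collapse($\sigma$).** Let $(F^*,\Lambda^*,p^*,U^*)$ be the current chart. It extends $W_\sigma$.

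1. Delete all nodes extending $\sigma1$. Their copies cease to be copies.
2. Publish $\Lambda^*\setminus\Lambda^+$ and all tags of $\sigma$ except those created by the last Setup($\sigma$).
3. Treat each $z\in F^*\setminus(R\cup H_\sigma)$ in turn. If $p^*(z)\in V_n$ with $n\in R$, attach $z$ to $n$. Otherwise place $z$ at $p^*(z)$ in the new current chart.

From now until its next Setup, $\sigma$ is called *open*.

**Visit($\sigma$).** There are three cases.

*Case 1: $\sigma$ is a leaf.* Add to $B_\sigma$ a new label $\ell$ with $U_\sigma(\ell)=O_{|\sigma|}$, and give it to every $n\in F_\sigma$ with $p_\sigma(n)\in O_{|\sigma|}$. If $X_{|\sigma|}$ is not in the range of $p_\sigma$, place a new index there. Create $\sigma0$ with the same chart as $\sigma$, and run Setup($\sigma$).

*Case 2: $\sigma$ is not a leaf and its test fails.* Run Visit($\sigma1$).

*Case 3: $\sigma$ is not a leaf and its test succeeds.* Carry out the following *round*.

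1. Run Collapse($\sigma$). Every copy of $\sigma$ which represents an index less than $|\sigma|$ loses its leader.

2. Suppose that some copy $c$ has a leader $m$ such that $\beta(m)$ was caught at this test, say by $n$. Then the round is *spoiled*. Take the least such $c$ and remove its leader. If $n\ne c$, let $f$ be the home of $c$, rename every label in $A_f\setminus A_n$, and attach $c$ to $n$.

   To *rename* $\ell$, give a new label $\ell'$ to all indices of the current chart which carry $\ell$, let $\ell'$ take over the role of $\ell$ in all live charts and stored data, and publish $\ell$.

3. If there is no such copy, the round is *clean*. Do the following.
   - Consider each copy with a leader $m$ and home $f$. If $A_f\not\subseteq\beta_s(m)$, the copy loses its leader. Otherwise, if some $f'\in H_\sigma$ satisfies $A_f\subsetneq A_{f'}\subseteq\beta_s(m)$, make one such $f'$ its home.
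   - Consider each $m\le s$ which has not yet been a leader at $\sigma$. If $A_f\subseteq\beta_s(m)$ for some $f\in H_\sigma$, make a new index a copy with leader $m$ and one such home $f$.
   - Run Visit($\sigma0$).

4. Run Setup($\sigma$).

This completes the construction.

*Verification.* The following statements hold between the operations just described. They are proved by induction, together with Claim 1.

(I1) If $\tau\subseteq\sigma$ are live, then $B_\sigma$ extends $B_\tau$. If $\tau$ is left of $\sigma$ and both are live, then $F_\tau\subseteq F_\sigma$ and $\Lambda_\tau\subseteq\Lambda_\sigma$. So the current chart contains all indices and labels of all live charts.

(I2) Every active index belongs to the current chart or is a copy of an open node. Every used, unpublished label belongs to the current chart or is a tag of an open node.

(I3) While an index and a label both belong to the current chart, it does not change whether the index carries the label. Hence all the $B_\sigma$ remain charts.

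(I4) No home of $\sigma$ carries an unpublished tag of $\sigma$. When Setup($\sigma$) begins, each such tag is carried by exactly one member of $R$, and every label of the current chart carried by a copy of $\sigma$ is carried by its home.

**Claim 1.** *$W_\sigma$ is a chart extending $B_\sigma$, and $U^+(\ell)\subseteq U(\ell)$ for $\ell\in\Lambda$. For $n\in R$, every point of $V_n$ has trace $A_n$ in $W_\sigma$. If a point lies in no $V_n$ with $n\in R$, then its trace $T$ in $W_\sigma$ contains no tag of $\sigma$, and*
$$\text{every }\ell\in T\setminus\Lambda_\sigma\text{ belongs to some }A_f\subseteq T\text{ with }f\in H_\sigma.\tag{1}$$

*Proof.* Let $\ell\in\Lambda$. If $i\in R\cup H_\sigma$ carries $\ell$, then $V_i\subseteq U(\ell)$. Hence $U^+(\ell)\subseteq U(\ell)$. If $n\in R$ does not carry $\ell$, then $V_n\cap U(\ell)=\emptyset$. The sets $V_n$, $n\in R$, are pairwise disjoint, and by (I4) no home carries a tag of $\sigma$. It follows that the points of $V_n$ have trace $A_n$.

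For $f\in H_\sigma$, every point of $V_f$ has a trace containing $A_f$. The point $p(f)$ has trace exactly $A_f$, because it lies in no $V_n$ with $n\in R$ and $U^+(\ell)\subseteq U(\ell)$ for $\ell\in\Lambda$. So $W_\sigma$ is a chart, and it extends $B_\sigma$ by definition.

Finally, suppose that $y$ lies in no $V_n$ with $n\in R$, and that $y\in U^+(\ell)$ with $\ell\notin\Lambda_\sigma$. Then $y\in V_f$ for some home $f$ carrying $\ell$. This gives the remaining assertions. □

We check the invariants. Apart from renaming, only the current chart is ever altered. A newly created node is rightmost, and its chart contains all indices and labels of the previous current chart. This gives (I1).

Collapse($\sigma$) publishes or relocates everything which leaves the current chart, except for the copies and the newest tags of $\sigma$. The next Setup($\sigma$) brings these back. This gives (I2).

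The placements in Collapse are legitimate because $U^+(\ell)\subseteq U(\ell)$. Whenever $z$ is attached to $n$, every label of the current chart carried by $z$ is already carried by $n$. In Collapse this follows from Claim 1 and the definition of placing. In a spoiled round it holds because $A_f\setminus A_n$ has just been published. This gives (I3).

For (I4), first note that a node $\tau$ never attaches an index to a member of $H_\tau$. For placements this holds because $p^*$ is injective and extends $p_\tau$. While $\sigma$ is not open, its tags belong to the current chart, so no home acquires one. During Collapse($\sigma$), every index of $F^*\setminus(R\cup H_\sigma)$ carrying a tag of $\sigma$ is attached to the member of $R$ carrying that tag. While $\sigma$ is open, its tags are passed on only through attachments by nodes $\tau\supseteq\sigma$, and $H_\sigma\subseteq H_\tau$. This proves the assertions on tags.

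Just after Collapse($\sigma$), a copy and its home carry the same labels of the current chart. Before the next Setup($\sigma$), the copy can acquire labels only by the attachment in a spoiled round, which adds none from the current chart. A change of home only enlarges $A_f$. This completes (I4).

**Claim 2.** *From the second visit to $\sigma$ until its deletion, $B_\sigma$ does not change. No tag is ever renamed.*

*Proof.* Suppose that $\rho$ renames $\ell\in A_f\setminus A_n$ at stage $s$, on account of a copy with home $f$ and leader $m$. A tag in $W_\rho$ either lies in $\Lambda_\rho$ or belongs to a node extending $\rho$. By (I4), $f$ carries no tag of the second kind. So either $\ell\in\Lambda_\rho$ or $\ell$ is not a tag.

Let $r$ be the stage of the last clean round of $\rho$. We show that $\ell$ was created after the test of that round. If not, then by (I1) and (I2) it has belonged to the current chart since that test. It survived the ensuing Collapse($\rho$), so it was in $\Lambda^+$ then, and by (I3) it was carried by $f$. As the copy had leader $m$ and home $f$ after that round, $\ell\in\beta_r(m)$. Since $\beta(m)$ is now caught by $n$, we get $\ell\in A_n$, a contradiction.

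Now consider the first time at which some $B_\sigma$ changes after the second visit to $\sigma$. As $\sigma$ is not a leaf, some $\rho$ renames a label $\ell\in\Lambda_\sigma$. Up to this time $\Lambda_\rho$ has been unchanged since the second visit to $\rho$. So $\ell\notin\Lambda_\rho$ by the preceding paragraph, and hence $\sigma\supseteq\rho0$ by (I1). The second visit to $\sigma$ therefore occurred within a clean round of $\rho$. No label is created between the test of that round and that visit. So $\ell$ existed at that test, a contradiction.

In particular, $\rho$ never renames a member of $\Lambda_\rho$. By the first paragraph, no tag is renamed. □

Call a node *true* if it is visited infinitely often and deleted only finitely often. The root is true. Let $\sigma$ be true, and consider the stages after its last deletion.

- If $\sigma$ has finitely many rounds, then $\sigma1$ is true.
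- Otherwise $\sigma$ has infinitely many clean rounds, since each spoiled round removes one of finitely many leaders and creates none. Then $\sigma0$ is true, and $\sigma1$ is deleted infinitely often.

So the true nodes form an infinite path. By Claim 2 each has a final chart. Let $(F_\infty,\Lambda_\infty,p_\infty,U_\infty)$ be the union of these charts. By Case 1, $p_\infty$ is onto $\mathcal B$, and every basic set equals $U_\infty(\ell)$ for infinitely many $\ell$. In particular, all indices and labels are eventually used.

Let $P$ be the set of labels which are eventually published, and define
$$h(x)=P\cup\{\ell\in\Lambda_\infty:x\in U_\infty(\ell)\}\qquad(x\in\mathcal B).$$

**Claim 3.** *$\Lambda_\infty$ is the complement of $P$. The map $h$ is an isomorphism from $\mathcal B$ onto $h(\mathcal B)$, and $\alpha(n)=h(p_\infty(n))$ for $n\in F_\infty$.*

*Proof.* Labels in final charts are never published. Conversely, let $\ell\notin P$. Let $\tau$ be the node which introduced $\ell$, or the label from which $\ell$ arose by renaming. Deletion of $\tau$ would publish $\ell$, so $\tau$ is true or left of a true node.

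If $\tau$ is left of a true node, then $\ell\in\Lambda_\infty$ by (I1). If $\tau$ is true and $\ell$ is not a tag, then $\ell\in\Lambda_\tau$. If $\tau$ is true and $\ell$ is a tag, then $\tau$ has finitely many rounds, so $\tau1$ is true and $\ell\in\Lambda_{\tau1}$.

Now $\{x:\ell\in h(x)\}$ is either $\mathcal B$ or $U_\infty(\ell)$, and every basic set occurs in this way. So $h$ is an isomorphism. The last assertion follows from the definition of a chart. □

**Claim 4.** *$\alpha(i)\in h(\mathcal B)$ for every $i$. Hence $\mathcal A=h(\mathcal B)$, and $\mathcal I$ is met.*

*Proof.* Assign to each active index a live node, its *address*. A copy of $\sigma$ has address $\sigma0$. Any other index has as address the leaf in whose chart it was last placed. Thus $F_\sigma$ consists of the active indices whose address is a prefix of $\sigma$ or left of $\sigma$, other than the copies of nodes $\rho$ with $\rho0\subseteq\sigma$.

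Follow the representative of $i$. It, or its address, can change in only two ways.

(a) Collapse($\sigma$) moves the address from an extension of $\sigma1$ to an extension of $\sigma0$, hence to the left.

(b) The representative is a copy of $\sigma$ and is attached to some $n\in R$ in a spoiled round. By step 1 of the round, $|\sigma|\le i$. The new address extends $\sigma0$, or is left of $\sigma0$, or is a prefix of $\sigma$. In the last case $n$ is not a copy.

Say that the representative is *past* $\sigma$ if its address properly extends $\sigma0$, or is left of $\sigma0$, or if it is not a copy and its address is a prefix of $\sigma0$. A copy of $\sigma$ is not past $\sigma$. After a change (b) at $\sigma$, the representative is either again a copy of $\sigma$ or past $\sigma$.

Being past $\sigma$ is preserved by (a). It is also preserved by (b) at any node $\tau$. Indeed, $\tau0$ then properly extends $\sigma0$ or is left of $\sigma0$. The same is true of every extension of $\tau0$, every node left of $\tau0$, and every prefix of $\tau0$ which is not a prefix of $\sigma0$.

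There are only finitely many $\sigma$ with $|\sigma|\le i$. So from some stage on, every change (b) leads from a copy to another copy of the same node, and the address changes only by (a). Each change (a) decreases the number of live nodes left of the address. This number cannot increase otherwise, because no node is created left of a live node. So the address eventually equals a fixed node which is never again deleted. This node is true or left of a true node.

It follows that either the representative eventually lies in $F_\infty$, or it is eventually always a copy of a fixed node $\sigma$ with $\sigma0$ true. In the first case Claim 3 applies. In the second case, at each late Setup($\sigma$), the index $i$ agrees with some home on all labels of the current chart. One home $f$ occurs infinitely often, and each label of $\Lambda_\infty$ belongs to the current chart at all late stages. So $\alpha(i)=\alpha(f)\in h(\mathcal B)$. □

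It remains to verify $\mathcal R_e$. Assume that $\beta=\beta_e$ and $\gamma=\gamma_e$ are numberings of $\mathcal A$. Let $\sigma$ be the true node of length $e$. All tests and rounds below are those of $\sigma$ after its last deletion.

**Claim 5.** *The node $\sigma0$ is true. If $\beta(m)$ is caught by $n$, then it is caught by the representative of $n$ at every later successful test, and $\beta(m)=\alpha(n)$. The same holds for $\gamma(m)$.*

*Proof.* Suppose that $\sigma1$ is true. Then the union of the final charts extends the final $W_\sigma$, so $h(x)\cap\Lambda^+$ is the trace of $x$ in $W_\sigma$ for every point $x$. As $\beta$ and $\gamma$ number $h(\mathcal B)$, conditions (T1) and (T2) hold at all late stages. So there is a further round, a contradiction.

Thus $\sigma0$ is true, and every label of $\Lambda_\infty$ lies in $\Lambda^+$ at all late tests.

If $\beta(m)$ is caught by $n$, it contains the newest tag of $n$. This tag survives the round and is not renamed. By (I4), at the next Setup it is carried by just one member of $R$, the representative $n'$ of $n$. At the next successful test, (T1) applies to $m$. So $\beta_s(m)\cap\Lambda^+$ is the trace of a point of $V_{n'}$, and equals $A_{n'}$ by Claim 1. By induction, the same happens at every later successful test.

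Hence $\beta(m)$ and $\alpha(n)$ agree on $\Lambda_\infty$. Both contain $P$, so they are equal. The argument for $\gamma$ is the same. □

For $f\in H_\sigma$ write $x_f=p_\sigma(f)$. If $x_f\subseteq x_{f'}$, then $A_f\subseteq A_{f'}$, because members of $L(\mathcal B)$ are closed upwards. At all late tests the converse holds too, because $\Lambda^+$ then contains labels witnessing every noninclusion among the $x_f$.

**Claim 6.** *If $\beta(m)$ is never caught, then there is $f^*\in H_\sigma$ such that $\beta(m)=h(x_{f^*})$ and $A_{f^*}\subseteq\beta_s(m)$ at all late successful tests.*

*Proof.* Let $\beta(m)=h(x)$. Choose $\ell\in\Lambda_\infty\setminus\Lambda_\sigma$ such that $U_\infty(\ell)$ contains $x$ but no $x_f$ with $x\not\subseteq x_f$. For every home $f$ with $x_f\not\subseteq x$, choose $\ell_f\in\Lambda_\infty$ such that $U_\infty(\ell_f)$ contains $x_f$ but not $x$.

At a late successful test all these labels lie in $\Lambda^+$, and $\ell\in\beta_s(m)$. By (T1) and (1), there is a home $f$ with $\ell\in A_f\subseteq\beta_s(m)$. The choice of $\ell$ gives $x\subseteq x_f$, and the choice of the $\ell_f$ gives $x_f\subseteq x$. Since $p_\sigma$ is injective, $f$ is the same at all these tests. □

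**Claim 7.** *For all but finitely many $m$, if a copy $c$ with leader $m$ is created, then $\alpha(c)=\beta(m)$.*

*Proof.* A copy without a leader is never attached to another index. So at most $|\sigma|$ copies lose their leaders in step 1 of a round.

Next we show that only finitely many lose their leaders in step 3. For every home $f$, fix $k_f\in\Lambda_\infty\setminus\Lambda_\sigma$ such that $U_\infty(k_f)$ contains $x_f$ and contains $x_{f'}$ only if $x_f\subseteq x_{f'}$. Consider a copy created after all the $k_f$ have permanently entered $\Lambda^+$. Suppose that it has leader $m$ and home $f$ when a later clean round reaches step 3. Then $k_f\in\beta_s(m)$ by the previous clean round, and $\beta(m)$ is not caught. By (T1) and (1), some home $f'$ satisfies $k_f\in A_{f'}\subseteq\beta_s(m)$. Hence $A_f\subseteq A_{f'}\subseteq\beta_s(m)$, and the copy keeps its leader.

If $c$ loses its leader in step 2, then $\beta(m)$ is caught by some $n$, and $c$ is equal or attached to $n$. So $\alpha(c)=\alpha(n)=\beta(m)$ by Claim 5.

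Finally, suppose that $c$ keeps its leader forever. Then $\beta(m)$ is never caught, since otherwise all late rounds would be spoiled. Let $f^*$ be as in Claim 6. At late stages each change of home strictly increases $x_f$, so $c$ has a final home $f$. As $A_f\subseteq\beta_s(m)$ at all late clean rounds, $x_f\subseteq x_{f^*}$. If $f\ne f^*$, then $A_f\subsetneq A_{f^*}\subseteq\beta_s(m)$ at all late clean rounds, and the home would change again. So $f=f^*$. By step 1 of Setup, $\alpha(c)=\alpha(f^*)=\beta(m)$. □

We can now reduce $\beta$ to $\gamma$. Given $m$, run the construction until one of the following happens.

- The set $\beta(m)$ is caught by some $n$. By (T2), some $\gamma(k)$ is caught by $n$ at the same test. Put $g(m)=k$.
- A copy $c$ with leader $m$ is created. By (T2), some $\gamma(k)$ is caught by $c$ at the next successful test. Put $g(m)=k$.

By Claim 6 one of these events occurs, so $g$ is total and computable. By Claims 5 and 7, $\beta(m)=\gamma(g(m))$ for all but finitely many $m$. Correcting finitely many values gives $\beta\le\gamma$.

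This completes the proof of Theorem 4.1. □

The proofs of Theorems 3.1 and 4.1 relativize. With Lemma 2.1(a), this gives the following.

**Corollary 4.1.** *For every family $\mathcal B$, the following are equivalent.*

(i) *$\mathcal B$ is disjunctive.*

(ii) *For some oracle $Z$, $\mathcal B$ is isomorphic to a uniquely $Z$-numbered family.*

(iii) *There is $Z_0$ such that, for every $Z\ge_T Z_0$, $\mathcal B$ is isomorphic to a uniquely $Z$-numbered family.*

## 5. Isomorphic copies with nonequivalent numberings

The passage to an isomorphic copy in Theorem 4.1 cannot be avoided.

**Theorem 5.1.** *Let $\mathcal B$ be an indexed family. All computable families isomorphic to $\mathcal B$ are uniquely numbered if and only if $\mathcal B$ is a finite antichain.*

**Proof.** For finite $\mathcal B$, use Lemma 2.1(c) and Theorem 3.1. Let $\mathcal B$ be infinite, with a uniformly computable listing $X_0,X_1,\dots$ without repetitions. Compute $n_0<m_0<n_1<m_1<\cdots$ such that $X_{n_e}$ and $X_{m_e}$ agree below $e$.

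Say that $e$ *acts at step $t$* if $\varphi_e(n_e)$ converges to $n_e$ in exactly $t$ steps. Let $\pi$ be the permutation which interchanges $n_e$ and $m_e$ for every $e$ that acts. Then $\pi$ is not computable. Let $\pi_t$ make only the interchanges for those $e$ which have acted by step $t$. Put
$$P=\{\langle a,t\rangle:\text{some }e\le a\text{ acts after step }t\},\qquad h(X)=P\cup\{\langle a,t\rangle:a\in X,\ t\in\mathbb N\}.$$
The set $P$ is c.e. For each $a$, we have $\langle a,t\rangle\notin P$ for all large $t$. So $h$ is an isomorphism onto its range.

The numbering $\alpha(n)=h(X_n)$ is computable and injective. If $\langle a,t\rangle\notin P$, then $X_{\pi_t(n)}$ and $X_{\pi(n)}$ agree on $a$. So
$$\beta(n)=h(X_{\pi(n)})=P\cup\{\langle a,t\rangle:a\in X_{\pi_t(n)}\}$$
is a computable numbering too. The only function which could reduce $\beta$ to $\alpha$ is $\pi$. □

## 6. Inclusion orders of uniquely numbered families

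Call two elements of a partial order *compatible* if they have a common upper bound. For a subset $F$, let ${\uparrow}F$ be its upward closure. Consider the following condition on a partial order $Q$.

$(\ast)$ *If $F\subseteq Q$ is finite and ${\uparrow}F\neq Q$, then some element of $Q$ is incompatible with every member of $F$.*

**Theorem 6.1.** *The inclusion order of every uniquely numbered family satisfies $(\ast)$. Conversely, every nonempty countable partial order which satisfies $(\ast)$ and has a decidable elementary diagram is isomorphic to the inclusion order of a uniquely numbered family. Without decidability, the converse holds relative to a suitable oracle.*

**Proof.** Let $\mathcal A$ be uniquely numbered, let $F\subseteq\mathcal A$ be finite, and let $Y\in\mathcal A\setminus{\uparrow}F$. Choose a finite set $E$ which is disjoint from $Y$ and meets every member of $F$. By Theorem 3.1, there is a nonempty basic set whose members all miss $E$. Any one of them is incompatible with every member of $F$.

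Conversely, let $Q$ satisfy $(\ast)$. If $Q$ is finite, applying $(\ast)$ to its maximal elements shows that it is an antichain. So let $Q=\{q_0,q_1,\dots\}$ be infinite.

We first make an observation. Suppose that $F$ is finite and $q\notin{\uparrow}F$ is not maximal. Then some $w\not\le q$ is incompatible with all of $F$. Indeed, if the element supplied by $(\ast)$ lies below $q$, replace it by an element strictly above $q$. Repeating this with $F\cup\{w\}$, and so on, gives infinitely many pairwise incompatible elements which are incompatible with all of $F$. Each element of $Q$ lies above at most one of them.

We build sets $U_0,U_1,\dots\subseteq Q$ in steps. At any time finitely many are in use, each the upward closure of a finite set. Step $s$ treats an element $q=q_j$ with $j\le s$, and each element is treated infinitely often.

- If $q$ is maximal, let $w=q$. Otherwise use the observation to choose $w$, below none of $q_0,\dots,q_s$, such that ${\uparrow}\{w\}$ is disjoint from every $U_a$ in use with $q\notin U_a$.
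- Add ${\uparrow}\{w\}$ to every $U_a$ in use which contains $q$.
- Start two new sets, $U_b={\uparrow}\{w\}$ and $U_{b'}={\uparrow}\{q\}$.

For sets already in use, step $s$ does not change which of $q_0,\dots,q_s$ they contain. It also keeps every empty intersection of such sets empty. For if an element above $w$ enters the intersection, then all the sets involved contained $q$.

Using the final values of the $U_a$, put $Y_q=\{a:q\in U_a\}$ and $\mathcal B=\{Y_q:q\in Q\}$. The sets $U_a$ are closed upwards, and the sets $U_{b'}$ witness every instance of $q\not\le r$. So $q\mapsto Y_q$ is an order isomorphism.

Let $Y_q$ lie in the cell given by $D$ and $E$, and consider a step treating $q$ at which all $U_a$ with $a\in D\cup E$ are in use. After this step, $w\in U_a$ for $a\in D\cup\{b\}$, and $U_b\cap U_a=\emptyset$ for $a\in E$. These facts persist. So $[D\cup\{b\}]$ is a nonempty subset of the cell, and $\mathcal B$ is disjunctive.

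If $Q$ is decidable, the construction is effective. The two preservation properties then let us decide membership in $Y_q$ and emptiness of basic sets. If $q$ is maximal, the set $U_b=\{q\}$ never grows, so $[\{b\}]=\{Y_q\}$. If $q$ is not maximal, $Y_q$ is not isolated. Thus $\mathcal B$ is decidably presented, and Theorem 4.1 applies. For arbitrary $Q$, apply Corollary 4.1. □

For example, the tree $\mathbb N^{<\omega}$ under extension is the inclusion order of a uniquely numbered family. This family has a least member and no maximal member. The binary tree is not such an order, and neither is any directed order with more than one element.

## 7. Uniquely numbered families which no learner identifies

A *tell-tale* for $X\in\mathcal A$ is a finite $D\subseteq X$ such that no $Y\in\mathcal A$ satisfies $D\subseteq Y\subsetneq X$. The existence of a tell-tale is preserved by isomorphisms.

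If any learner, computable or not, TxtEx-learns a family, then every member has a tell-tale (Angluin [2]; see also [7]). The same holds for TxtBC, since a noncomputable learner can replace each hypothesis by the least equivalent index.

**Theorem 7.1.**

(a) *There is a uniquely numbered family in which no member has a tell-tale. No learner, computable or not, TxtBC-learns it.*

(b) *There is a uniquely numbered family homeomorphic to $\mathbb Q$.*

(c) *Every indexed family is isomorphic to a subfamily of a uniquely numbered family.*

**Proof.** By Theorem 4.1, it suffices in each case to give a suitable decidably presented disjunctive family $\mathcal B$.

(a) Let $\mathcal B$ consist of the graphs of the partial functions $\psi:\mathbb N\to\mathbb N$ with $\psi(i)=0$ for all but finitely many $i$. Deleting a large argument from the domain shows that no member has a tell-tale. In particular, no member is isolated, and $\mathcal B$ is decidably presented.

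Given a cell with data $D,E$, extend $D$ to every further argument occurring in $E$, using a value which does not occur in $E$. The resulting basic set is nonempty and contained in the cell.

(b) Let $\mathcal B$ consist of the graphs of the total $\{0,1\}$-valued functions with finite support. It is decidably presented, and every cell is open. As a countable metrizable space without isolated points, it is homeomorphic to $\mathbb Q$.

(c) Let $\mathcal C$ be an indexed family. Write $2X=\{2a:a\in X\}$, and let $D_n$ be the finite set with canonical index $n$. Put
$$\mathcal B=\{2X:X\in\mathcal C\}\cup\{2D_n\cup\{2\langle n,k\rangle+1\}:n,k\in\mathbb N\}.$$
The sets of the second kind are isolated by their odd elements. Every cell which contains a set of the first kind also contains infinitely many of the second kind. So $\mathcal B$ is disjunctive, and no set of the first kind is isolated. Consistency of a finite set with $\mathcal B$ is decidable by inspection. Hence $\mathcal B$ is decidably presented. □

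Part (a) answers Open Problem 2 of [1] affirmatively. For Open Problem 1, Theorems 4.1 and 5.1 show that no learning scenario which is invariant under isomorphism characterizes the uniquely numbered families. Part (c) says more. Any property of families which is invariant under isomorphism, passes to subfamilies, and follows from being uniquely numbered must hold for every indexed family.

## 8. Conclusion

We have determined what uniqueness of the computable numbering says about the structure of a family. Among decidably presented families, some isomorphic copy is uniquely numbered exactly when the family is disjunctive. Every computable isomorphic copy is uniquely numbered exactly when the family is a finite antichain. These results concern isomorphism types. They do not give a test for uniqueness of an individual family, and by Theorem 5.1 such a test cannot be purely structural.

Without an oracle, our proof of the converse uses a decidable presentation.

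**Open Problem 1.** Is every computable disjunctive family isomorphic to a uniquely numbered family?

Stephan's conjecture concerned reductions computable in the halting problem, for which disjunctivity is not necessary. For instance, all computable numberings of $\{\emptyset,\{0\}\}$ are $\mathbf 0'$-equivalent.

**Open Problem 2.** Which decidably presented families are isomorphic to a computable family all of whose computable numberings are $\mathbf 0'$-equivalent?
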